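# The Symmetric Perceptron: How Many Examples Does Monte Carlo Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many Gaussian examples single-spin-flip Monte Carlo needs to learn a symmetric binary Perceptron with $N$ weights from a random start. For the piecewise constant potential, which counts training errors, the answer is $N^{3/2}$. Below this scale the student stays uncorrelated with the teacher for a super-polynomial time, however the temperature is tuned. Above it, two heat-bath sweeps recover the teacher exactly. For the linear potential, $N\,\mathrm{polylog}\,N$ examples and $\log N$ sweeps suffice. Two potentials with identical ground states thus differ by a factor $N^{1/2+o(1)}$ in the data they require. The exponent $3/2$ also holds for the classical binary Perceptron. The proofs are rigorous and use no replica ansatz.

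## I. Introduction

The statistical mechanics of learning describes training through a Gibbs measure on the weights. In the teacher-student (TS) scenario for the binary Perceptron, this measure selects the teacher once the number of examples $M$ exceeds a constant multiple of $N$ [1,2]. The description is relevant to training only if a stochastic dynamics can reach the states that dominate the measure.

Catania, Decelle and Korpe [3] recently computed the replica-symmetric phase diagram of the *symmetric* TS Perceptron for a piecewise constant potential and for a linear one. The sign symmetry produces a paramagnetic state, which loses stability along a second-order line. They expect local dynamics to freeze with the first potential and to succeed, given enough data, with the second. They leave the performance of Monte Carlo algorithms to future work. Here we find the scale of $M$ at which each potential starts to work.

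Freezing of the error-counting loss at fixed $M/N$ was predicted by Horner using dynamical mean-field theory [4]. Malatesta, Passalacqua and Zecchina [5] trace it, by a replica computation, to the discontinuity of the loss. Rigorous results show that typical solutions of the storage problem are isolated [6–8] and hard to sample for stable algorithms [9], but they do not follow a trajectory from a random start. On the positive side, spectral methods correlate with the teacher from $O(N)$ examples [10]. Recovery and mixing within a phase have been proved for Glauber dynamics in spiked matrix and tensor models [11–13], whose energies are polynomials. A block version of sequential dynamics has been solved for a bounded number of sweeps in the Sherrington–Kirkpatrick model [14].

Let $M_*$ be the number of examples that sequential heat-bath dynamics, at the best fixed temperature, needs to find the teacher in polynomial time. We prove
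$$
M_*=N^{3/2+o(1)}\quad\text{(constant potential)},\qquad M_*=N^{1+o(1)}\quad\text{(linear potential)}. \tag{1}
$$
To our knowledge, neither statement was known, and the exponent $3/2$ had not been predicted. It cannot be seen in a phase diagram drawn at fixed $M/N$.

Section II defines the model and the dynamics. Section III presents the lower bound, and Section IV the matching upper bounds and the extension to the classical Perceptron. Section V lists what remains open. The two theorems are proved in Appendices A and B.

## II. Definition of the model

Fix $\kappa>0$. The patterns $\xi^1,\dots,\xi^M$ are independent standard Gaussian vectors in $\mathbb R^N$. (Ref. [3] uses $\pm1$ entries; its replica computation is the same for both.) We assume $N/\log N\le M\le N^3$ and write
$$\alpha=M/N,\qquad n=M/\sqrt N,\qquad \omega(w)=\xi\cdot w/\sqrt N .$$
The teacher $w_0$ is uniform on $\{\pm1\}^N$. It assigns the label $\sigma_0=1$ if $|\omega(w_0)|\le\kappa$, and $\sigma_0=-1$ otherwise. The Hamiltonian is $H(w)=\sum_\mu V(\omega_\mu(w),\sigma_0^\mu)$, with one of the two potentials of [3]:
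$$
V^{(0)}=\mathbf 1\{\sigma_0(|\omega|-\kappa)>0\},\qquad V^{(1)}=\max\{\sigma_0(|\omega|-\kappa),0\}.
$$

The student starts from an independent uniform $w(0)\in\{\pm1\}^N$. Update $t$ proposes to flip the weight at a site $i_t$, which would change the energy by $\Delta H$. The *heat-bath* rule accepts with probability $p(\beta\Delta H)$, where $p(x)=1/(1+e^x)$. The *Metropolis* rule accepts with probability $\min(1,e^{-\beta\Delta H})$. *Sequential* dynamics repeats sweeps through the sites $1,\dots,N$ in order. The overlap with the teacher is $R_t=w(t)\cdot w_0/N$.

Let $\ell(R)$ be the mean loss of a student of overlap $R$ on a fresh pattern, and let $\gamma$ be the standard Gaussian density. The function $\ell$ is even. Differentiating the Gaussian average in the correlation gives, for $V^{(0)}$ and $V^{(1)}$ respectively,
$$
-\ell'(R)=\frac{4\gamma(\kappa)}{\sqrt{1-R^2}}\Big[\gamma\Big(\kappa\sqrt{\tfrac{1-R}{1+R}}\Big)-\gamma\Big(\kappa\sqrt{\tfrac{1+R}{1-R}}\Big)\Big],\qquad
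-\ell'(R)=2\gamma(\kappa)\,\mathrm{erf}\Big(\frac{\kappa R}{\sqrt{2(1-R^2)}}\Big).
$$
In both cases
$$
-\ell'(R)\ge cR\ \text{ on }[0,1),\qquad |\ell'(R)|\le C|R|,\quad |\ell''(R)|\le C\ \text{ on }[-\tfrac12,\tfrac12]. \tag{2}
$$

Constants $c,C>0$ may depend on $\kappa$, and "w.h.p." means with probability tending to one. In the proofs we multiply coordinate $i$ of every vector by $w_i(0)$. Then $w(0)=\mathbf 1$, and the teacher becomes a uniform vector $v$ independent of the patterns.

## III. Freezing for the piecewise constant potential

**Theorem 1.** *Take $V=V^{(0)}$, either acceptance rule, and any sequence of sites chosen in advance. Let $\log^2N\le K\le N^{1/100}$.*

*(i) Suppose $M\le N^{3/2}$ and update $t$ uses inverse temperature $\beta_t$, where $K^3/\sqrt n\le\beta_1\le\beta_2\le\cdots$. Then w.h.p. at most $K^8$ distinct weights are flipped during the first $e^K$ updates.*

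*(ii) Suppose $M\le N^{3/2}/K^7$. For every time-independent $\beta=\beta(N)\ge0$, w.h.p. $|R_t|\le2K^{-1/4}$ for all $t\le e^K$.*

With $M\le N^{3/2}/\log^{14}N$ examples, no temperature therefore learns in $N^{\log N}$ updates. With $M\le N^{3/2-\delta}$, none learns in $\exp(N^{c(\delta)})$ updates. At every point of the $(\alpha,T)$ phase diagram of [3], and under any cooling from that point, only $\mathrm{polylog}\,N$ weights move in polynomial time.

The exponent has a simple origin. A flip changes the classification of about $n$ patterns, so $\Delta H$ carries noise of order $\sqrt n$. At a fixed overlap its mean is at most of order $\alpha$. These are equal when $M=N^{3/2}$.

This comparison alone does not exclude that a long run averages the noise out. The proof shows that the first flip of a weight typically releases an energy of at least $\sqrt n/K$, however long the dynamics has waited for it. Within distance $L$ of the start, however, the energy varies only by about $\sqrt n\,L^{3/4}$. Detailed balance prevents the chain from regaining the released energy, so $L$ must stay small.

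## IV. Recovery of the teacher

**Theorem 2.** *There is an absolute constant $a$ with the following property. Let $b=(\log N)^a$ and run sequential heat-bath dynamics at $\beta=b/\alpha$.*

*(i) For $V^{(0)}$ and $M\ge b^{11}N^{3/2}$, w.h.p. the student equals $\pm w_0$ after two sweeps.*

*(ii) For $V^{(1)}$ and $M\ge b^{11}N$, w.h.p. the student equals $\pm w_0$ after $\lceil\log N\rceil$ sweeps.*

The labels carry $M$ bits, so any algorithm finds $\pm w_0$ with probability at most $2^{M+1-N}$. Together with Theorems 1 and 2, this proves (1).

### A. Leaving the paramagnetic state

The main difficulty comes from the symmetry. Initially $|R_0|\approx N^{-1/2}$, and the mean field towards the teacher is only of order $bR_0$. Every update reuses the same examples, so the feedback of the trajectory on this field must be controlled to precision $N^{-1/2}$, for a loss that is not smooth.

Since $b\gg\log N$, the instability develops within a small fraction of the first sweep. During this time each update reads a new column of the data, whose conditional law is explicit. For $V^{(0)}$ we bound the feedback by the probability that a pattern meets the decision boundary twice. For $V^{(1)}$ the feedback can be much larger than $N^{-1/2}$, but only its part that is odd under $w_0\to-w_0$ affects the escape. That part satisfies a closed contracting recursion.

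### B. The classical Perceptron

**Corollary.** *Let $\sigma_0=\mathrm{sign}\,\omega(w_0)$ and $V=\mathbf 1\{\sigma_0\omega<0\}$. Both conclusions of Theorem 1 hold for $M\le N^{3/2}/K^7$. If $M\ge CN^{3/2}\log N$ and $\beta\alpha\ge C\log N$, one sequential heat-bath sweep finds $w_0$ w.h.p.*

*Proof.* Appendix A applies with the slab replaced by a half-line. The only change is that the mean in (A3) contributes $O(\alpha L)=O(L\sqrt nK^{-7/2})$, which is still $o(L\eta\sqrt n/\log N)$.

For the upper bound, $\ell(R)=\arccos(R)/\pi$. Consider the path that sets the weights to those of the teacher one by one. It does not depend on the patterns. Along it, each $\Delta H$ has variance $O(n)$ and a mean that favours the teacher by at least $2\alpha/\pi$. By Bernstein's inequality all $N$ values favour it by $\alpha/\pi$, except with probability $2Ne^{-c\alpha^2/n}$. The dynamics then follows the path w.h.p. ∎

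## V. Conclusions

For the error-counting loss, the transitions of the equilibrium phase diagram are out of reach of Monte Carlo from a random start. Learning begins at $\alpha\approx\sqrt N$, where the running time drops from super-polynomial to two sweeps within a polylogarithmic window. The linear potential removes this obstruction and is optimal up to logarithms.

Several questions remain. We do not prove that a large *constant* $\alpha$ suffices for the linear potential. Theorem 2 is restricted to sequential updates, and Theorem 1 does not cover cooling schedules that start at $\beta<K^3/\sqrt n$. We have not treated $\pm1$ patterns. Finally, if an error costs its distance from the boundary raised to a power $\nu$, the noise estimate of Section III suggests the exponent $\max(1,3/2-\nu)$. This conjecture agrees with the freezing criterion $\nu<1/2$ of [5].

## Appendix A: Freezing

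Put $\eta=1/K$ and $L=\lceil K^8\rceil$, and let $\mathcal B$ be the Hamming ball of radius $L$ around $\mathbf 1$. We condition on $v$ and may assume $|R_0|\le\log N/\sqrt N$. The *gain* of a proposed flip is $-\Delta H/\sqrt n$.

### A1. An overshoot estimate

The following shifting argument is in the spirit of Nazarov's bound on the Gaussian perimeter of a polytope [15].

**Lemma 1.** *Let $g_1,\dots,g_M$ be independent, and let $X_s=n^{-1/2}\sum_\mu F_{s\mu}(g_\mu)$ for at most $e^K$ indices $s$. Suppose each $F_{s\mu}$ takes values in a pair of points at distance one. Suppose also that $c\le\mathrm{Var}X_s\le C$ and $\mathrm{Cov}(X_s,X_{s'})\le0.6\,\mathrm{Var}X_s$ for $s'\ne s$. Let*
$$A_s=\{|X_s|\le\eta,\ X_{s'}<-\eta\text{ for all }s'<s\}.$$
*Then*
$$\sum_sP(A_s)\le CK^{-1/2}P(\max_sX_s>\eta)+e^{-K}.$$

*Proof.* Let $y_0=K^{-1/2}$. Fix $s$ and $y\in[y_0,1.2y_0]$, and put $\lambda=y/(\sqrt n\,\mathrm{Var}X_s)$. Let $Q$ have density $\prod_\mu\big(1+\lambda(F_{s\mu}-EF_{s\mu})\big)$ with respect to $P$. Passing to $Q$ increases the mean of $X_s$ by $y$, and every other mean by at most $0.6y$.

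Couple $X\sim P$ and $X'\sim Q$ by coupling each coordinate maximally and independently. The expected number of differing coordinates is $\lambda\sum_\mu\mathrm{Var}F_{s\mu}=y\sqrt n$. By Bernstein's inequality, each $X'_{s'}-X_{s'}$ is within $\eta$ of its mean except with probability $2e^{-c\eta^2\sqrt n}\le e^{-10K}$. Outside these events, $A_s$ implies that $X'$ belongs to
$$A_{s,y}=\{x:\ |x_s-y|\le2\eta,\ x_{s'}<0.9y_0\text{ for all }s'<s\}.$$

Also $X'_s-EX_s\le C\sqrt K$ except with probability $e^{-5K}$. On this set $\log(dQ/dP)\le Cy\sqrt K\le C$. Hence
$$P(A_s)\le CP(A_{s,y})+e^{-4K}.$$

Let $y$ range over a grid of spacing $5\eta$, which has at least $c\sqrt K$ points. The events $A_{s,y}$ are disjoint, because on $A_{s,y}$ the index $s$ is the first with $x_s\ge0.9y_0$. All of them lie in $\{\max_sx_s>\eta\}$. Sum over $s$ and average over $y$. ∎

### A2. First flips release energy

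Realize update $t$ by accepting when $\beta_t\Delta H$ is below an independent logistic (heat-bath) or exponential (Metropolis) threshold. W.h.p. all $e^K$ thresholds have modulus at most $2K$, and in this subsection we condition on such values. A proposal is then accepted if its gain exceeds $\eta$, and rejected if its gain is below $-\eta$. Stop the dynamics at time $e^K$, or when $L$ distinct weights have been flipped.

Choose an independent random set $J$ with $\lceil\sqrt N\rceil$ sites of each sign of $v$, and forbid flips in $J$. This changes the stopped trajectory with probability $O(L/\sqrt N)=o(1)$.

For $j\notin J$, let $\mathcal H_j$ be generated by $J$, the sums $\xi^\mu\cdot\mathbf 1$ and $\xi^\mu\cdot v$, and the columns outside $J\cup\{j\}$. Given $\mathcal H_j$, the entries $\xi_j^\mu$ are independent Gaussians of variance $1-1/(\lceil\sqrt N\rceil+1)$. Their means are averages of $\lceil\sqrt N\rceil+1$ entries, so w.h.p. all of them are $O(N^{-1/4}\log N)$.

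Let $I$ be the indicator of $[-\kappa,\kappa]$. If $w\in\mathcal B$ equals $1$ on $J\cup\{j\}$, the gain of flipping $j$ at $w$ is
$$X(w)=n^{-1/2}\sum_\mu\sigma_0^\mu\Big[I\big(\omega_\mu(w)-2\xi_j^\mu/\sqrt N\big)-I\big(\omega_\mu(w)\big)\Big].$$
Here $\sigma_0^\mu$ and $\omega_\mu(w)$ are $\mathcal H_j$-measurable. We claim that w.h.p., uniformly in $j$ and in such $w,w'$ at distance $d\ge0$,
$$\mathrm{Cov}\big(X(w),X(w')\mid\mathcal H_j\big)=c_\kappa\big(\sqrt{d+2}-\sqrt d\,\big)+o(1),\qquad c_\kappa>0. \tag{A1}$$

First replace the conditional law of $\xi_j^\mu$ by the standard Gaussian. Take two centred jointly Gaussian variables of variance $1+4/N$ whose difference has variance $4d/N$. They give different values of $I$ with probability
$$D(d)=2c_\kappa\sqrt{d/N}+O(d/N).$$
Writing the covariance with an independent copy of $\xi_j^\mu$ shows that the covariance of the $\mu$-th summands has mean $[D(d+2)-D(d)]/2$. These covariances are independent in $\mu$, are bounded by one, and have mean modulus $O(N^{-1/2})$ by Cauchy–Schwarz. Their sum is within $n^{0.9}$ of its mean except with probability $e^{-cn^{0.8}}$, which allows a union bound over $\mathcal B^2$.

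Now restore the true laws. Uniformly over $\mathcal B$, only $O(n\log N)$ patterns have $\omega_\mu(w)$ within $4\log N/\sqrt N$ of $\pm\kappa$. Each of their covariances changes by $O(N^{-1/4}\log N)$. Every other pattern contributes $O(e^{-c\log^2N})$. This proves (A1).

Run the dynamics with flips of $j$ also forbidden. This trajectory is $\mathcal H_j$-measurable, and agrees with the previous one until $j$ flips. List the distinct configurations $w^1,w^2,\dots$ at which it proposes $j$, in order of first proposal, and set $X_s=X(w^s)$. Since $(\sqrt3-1)/\sqrt2<0.6$, Lemma 1 applies given $\mathcal H_j$, whenever (A1) holds for $j$.

If the first flip of $j$ has gain at most $\eta$, then some $A_s$ occurs. If $\max_sX_s>\eta$, then $j$ is flipped. At most $L$ weights are flipped in total. Summing over $j$, the expected number of first flips of gain at most $\eta$, on the event (A1), is at most $CK^{-1/2}L+o(1)$. By Markov's inequality, w.h.p.
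$$\text{if }L\text{ distinct weights are flipped, at least }L/2\text{ flips inside }\mathcal B\text{ have gain above }\eta. \tag{A2}$$

### A3. The energy budget

For $w\in\mathcal B$, the difference $H(w)-H(\mathbf 1)$ is a sum of independent terms bounded by one, with total variance $O(n\sqrt L)$. By (2) its mean is $O(L\log N)$. Bernstein's inequality and a union bound give, w.h.p.,
$$\Omega:=\max_{\mathcal B}H-\min_{\mathcal B}H\le C\sqrt n\,L^{3/4}\sqrt{\log N}=o\big(L\eta\sqrt n/\log N\big). \tag{A3}$$

Fix such data and consider the original dynamics. Call a flip of gain above $\eta$ a *drop*. Split time into $O(\log N)$ intervals on each of which $\beta_t\in[\beta_*,2\beta_*]$ for some $\beta_*\ge K^3/\sqrt n$, and a final interval on which $\beta_t\ge2K$. Let $m=\lfloor c'L/\log N\rfloor$, with $c'$ a small constant. We show that w.h.p. each interval contains fewer than $m$ drops before the chain leaves $\mathcal B$.

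On the final interval w.h.p. no uphill move occurs, since $H$ is an integer. The number of drops there is at most $\Omega/(\eta\sqrt n)=o(m)$.

On any other interval we compare each path with its time reversal, as in [16]. By detailed balance the ratio of their probabilities is
$$\exp\Big(-\sum_t\beta_t\big[H(w(t))-H(w(t-1))\big]\Big).$$
For a path in $\mathcal B$, summation by parts and the monotonicity of $\beta_t$ bound this by $e^{2\beta_*\Omega}$. If the path has $m$ drops, its reversal has $m$ uphill moves of size at least $\eta\sqrt n$. From any starting point, these have probability at most $(e^Ke^{-\beta_*\eta\sqrt n})^m$. Summing over the final time and the final configuration bounds the probability of $m$ drops by
$$\exp\big(K+L\log(N+1)+2\beta_*\Omega+mK-m\beta_*\eta\sqrt n\big).$$
Since $\beta_*\eta\sqrt n\ge K^2$ and (A3) holds, this is at most $e^{-mK^2/2}$.

There are therefore fewer than $L/2$ drops in total. With (A2), this proves Theorem 1(i).

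Part (ii) follows from (i) when $\beta\ge K^3/\sqrt n$. Otherwise $\beta M\le NK^{-1/2}$. Since $0\le H\le M$, time reversal shows that from the uniform start (without the gauge change) each configuration has probability at most $2^{-N}e^{\beta M}$ at each time, for any data. Hoeffding's inequality gives
$$P\big(|R_t|>2K^{-1/4}\big)\le2e^{-NK^{-1/2}},$$
and a union bound over $t\le e^K$ completes the proof. ∎

## Appendix B: Recovery

Now set
$$K=\log^2N,\qquad\varepsilon=b^{-10},\qquad k=\lfloor KN/b\rfloor .$$
Let $\Lambda=\sqrt N$ for $V^{(0)}$ and $\Lambda=1$ for $V^{(1)}$. In both cases the hypothesis of Theorem 2 reads $\beta\Lambda\le\varepsilon$.

We write $x\lesssim y$ if $|x|\le K^Cy$ for an absolute $C$ independent of $a$. We choose $a$ so that all these factors $K^C$ are $o(b^{1/10})$. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $e^{-cK}$. Polynomially many such events may be assumed together. In particular, all entries are at most $K$ in modulus, and all partial sums of $v$ are $O(K\sqrt N)$.

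Gaussian tails beyond $K$ contribute $O(e^{-cK^2})$ to averages and are dropped. When using a martingale inequality, we stop the process when an assumption on the past first fails, and truncate the increments at their stated bounds. The second moments are polynomially bounded, so the truncation changes the means negligibly.

With probability $1-O(1/K)$ we have $|R_0|\ge1/(K\sqrt N)$. By symmetry we assume $R_0\ge1/(K\sqrt N)$. Put $R_t^*=\max_{s\le t}|R_s|$, so that $N^{-1/2}\lesssim R^*_t$.

### B1. Estimates common to both potentials

Let $\phi$ be a function of one pattern, which may also depend on $v$ and the trajectory. Write $\langle\phi\rangle$ for its average over a fresh pattern, with $v$ and the trajectory held fixed, and put
$$Y(\phi)=\sum_\mu\phi(\xi^\mu),\qquad Z(\phi)=Y(\phi)-M\langle\phi\rangle .$$
The next lemma is a version of the principle that differential privacy implies generalization [17]. The argument through the posterior follows [18].

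**Lemma 2.** *If $|\phi|\le1$ and $\phi$ depends only on $v$ and the first $\lceil\log N\rceil$ sweeps, then w.o.p.*
$$Z(\phi)\lesssim\varepsilon M\langle|\phi|\rangle+\sqrt{M\langle|\phi|\rangle}+1 .$$
*In particular $Y(|\phi|)\lesssim M\langle|\phi|\rangle+1$. Moreover, w.o.p. $|\omega_\mu(w(t))|\le K$ throughout these sweeps.*

*Proof.* We may assume $0\le\phi\le1$. Let $P$ be the true joint law, and $Q$ the law when pattern $\mu$ is omitted from $H$. The omission changes each $\beta\Delta H$ by at most $\delta=2K\varepsilon/\sqrt N$. Each update thus adds to $\log(dP/dQ)$ a term of modulus at most $\delta$, whose conditional mean is $O(\delta^2)$ under either law. By Azuma's inequality, $\rho=dP/dQ$ satisfies $\log\rho\lesssim\varepsilon$ w.o.p. under both laws.

Under $Q$, the pattern $\xi^\mu$ is independent of $W=(v,\text{trajectory},\text{other patterns})$. This gives the last assertion.

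Clipping $\rho$ to $[e^{-K^C\varepsilon},e^{K^C\varepsilon}]$ changes it by at most $e^{-cK}$ in $L^1(Q)$. Bayes' rule and Markov's inequality give, w.o.p.,
$$E[\phi(\xi^\mu)\mid W]=\frac{\langle\rho\phi\rangle}{\langle\rho\rangle}=\big(1+O(K^C\varepsilon)\big)\langle\phi\rangle+O(e^{-cK}).$$
The same holds w.o.p. after averaging out the patterns with index above $\mu$. Reveal $v$ and the trajectory, then the patterns in order, and apply the martingale Bernstein (Freedman) inequality. ∎

Call a pattern *near* for $w$ if $\omega(w)$ is within $2K/\sqrt N$ of $\{0,\pm\kappa\}$. By Lemma 2, at each time the number of near patterns is $\lesssim n$.

**One update.** For $t\le k$, let $d_t\in\{0,1\}$ indicate whether weight $t$ is flipped at update $t$. Let $\mathcal F_t$ be generated by $R_0$, all the sums $\xi^\mu\cdot\mathbf 1$ and $\xi^\mu\cdot v$, and by $v_s$, $d_s$ and column $s$ for $s\le t$. The *state* of a pattern at time $t$ is
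$$S_t=(\sigma_0,\omega,r,u),\qquad\omega=\omega(w(t)),\quad r=\frac1{\sqrt N}\sum_{i>t}\xi_i,\quad u=\frac1{\sqrt N}\sum_{i>t}v_i\xi_i .$$
We may assume $|r|,|u|\le K$.

Let $N_t^\pm$ count the sites $i\ge t$ with $v_i=\pm1$. Given $\mathcal F_{t-1}$, the remaining signs are exchangeable, so $v_t=\pm1$ with probability $\frac12+O(K/\sqrt N)$. Given also $v_t=\pm1$, the entries $g=\xi_t^\mu$ are independent. In terms of $S_{t-1}$ their laws are
$$P^\pm=\mathcal N\Big(\frac{\sqrt N(r\pm u)}{2N_t^\pm},\ 1-\frac1{N_t^\pm}\Big). \tag{B1}$$
The total variation distance between $P^+$ and $P^-$ is $\lesssim N^{-1/2}$.

We have $\Delta H=\sum_\mu f_\mu(\xi_t^\mu)$, where $f(g)=V(\omega-2g/\sqrt N,\sigma_0)-V(\omega,\sigma_0)$. For both potentials
$$\beta^2\sum_\mu\sup_{|g|\le K}f_\mu(g)^2\lesssim\beta^2\alpha\Lambda\le b^{-9}. \tag{B2}$$

Let $p_1=p$ and $p_0=1-p$, and note that $|p_d'|,|p_d''|\le p_d$. Conditioning further on $d_t=d$ multiplies the density of $\xi_t^\mu$ by
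$$\frac{E[p_d(\beta\Delta H)\mid\xi_t^\mu=g]}{E\,p_d(\beta\Delta H)}=1+\beta\theta_t\big(f_\mu(g)-Ef_\mu\big)+O\big(\beta^2\sup f_\mu^2\big),\qquad\theta_t=\frac{E\,p_d'(\beta\Delta H)}{E\,p_d(\beta\Delta H)}. \tag{B3}$$
Here expectations are given $(\mathcal F_{t-1},v_t)$, and $|\theta_t|\le1$. W.o.p. each decision taken has conditional probability at least $e^{-K}$. Concentration bounds that fail with probability $e^{-cK^2}$ under (B1) therefore remain valid given $d_t$.

Define $\phi^\pm(S_{t-1})=\int f\,dP^\pm$ and the two local fields $h_t^\pm=\beta Y(\phi^\pm)$. With $h(R)=-2b\,\ell'(R)$ and $R=R_{t-1}$,
$$\beta M\langle\phi^\pm\rangle=\beta M[\ell(R\mp2/N)-\ell(R)]=\pm h(R)+O(b/N).$$
The key estimate is
$$|h_t^\pm\mp h(R_{t-1})|\le\frac1b,\qquad|h_t^+-h_t^--2h(R_{t-1})|\le b^{2/3}R^*_{t-1}. \tag{$\mathrm E_t$}$$
In B2 and B3 we show that, w.o.p., $(\mathrm E_s)$ for all $s\le t$ implies $(\mathrm E_{t+1})$, for $0\le t<k$. We first record its consequences.

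**Lemma 3.** *On $(\mathrm E_t)$:*

*(a) $P(d_t=1\mid\mathcal F_{t-1})=\frac12+o(1)$;*

*(b) given $(\mathcal F_{t-1},d_t)$, both $v_t$ and $v_t\theta_t$ have mean $\lesssim bR^*_{t-1}$.*

*Moreover, w.o.p., if $(\mathrm E_t)$ holds for all $t\le k$ then $R_k\ge cK/b$.*

*Proof.* For $G\in\{p,p'\}$ let $G^\pm=E[G(\beta\Delta H)\mid\mathcal F_{t-1},v_t=\pm1]$. By (B2), $\beta\Delta H$ has variance $o(1)$, so $G^\pm=G(\pm h)+o(1)$. This gives (a).

Next give each entry the mixed law $zP^++(1-z)P^-$, with expectation $E_z$. Differentiate in $z$ and expand $G$ to first order in each $f_\mu$. By (B2) and the total variation bound,
$$G^+-G^-=(h_t^+-h_t^-)\int_0^1E_zG'(\beta\Delta H)\,dz+O\big(K^Cb^{-9}N^{-1/2}\big). \tag{B4}$$
Thus $G^+-G^-\lesssim bR^*_{t-1}$, and Bayes' rule gives (b).

Suppose $R_{t-1}\ge R^*_{t-1}/2$. Then $p^--p^+\ge c\min(1,bR_{t-1})$. For $h\ge1$ this follows from $p^\pm=p(\pm h)+o(1)$. For $h\le1$ it follows from (2) and (B4), because then $-E_zp'\ge c$. Hence
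$$E[R_t-R_{t-1}\mid\mathcal F_{t-1}]=\frac{p^--p^++O(K/\sqrt N)}{N}\ge\frac cN\min(1,bR_{t-1}).$$
Up to time $k$ the martingale part of $R_t$ is $\lesssim\sqrt k/N$, hence $o(R_0)$. By induction, $R_t\ge R_t^*-o(R_0)$ throughout. The overlap doubles every $O(N/b)$ updates until it reaches $1/b$, which takes $O(N\log N/b)=o(k)$ updates. Afterwards its drift is at least $c/N$. ∎

### B2. Piecewise constant potential

Here $n\ge N$ and $\beta^2n\le b^{-9}$.

**Lemma 4.** *Let $t\le k$. Divide the sites into at most eight labelled cells. The label of $i$ is a fixed function of $(i,v_i)$ and, when $i\le t$, of $d_i$. Suppose the label determines $v_i$ and the value $w_i$ of a configuration $w$. Let $\phi$, with $|\phi|\le1$, be a fixed function of the cell sizes and of the sums of $\xi$ over the cells, which vanishes unless the pattern is near for $w$. Let $\delta_s$ be the Hamming distance from $w(s-1)$ to $\{w,-w\}$. Then w.o.p.*
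$$\sum_{s\le t}\frac1{1+\delta_s}\lesssim1\quad\Longrightarrow\quad\beta Z(\phi)\lesssim\beta\sqrt n+\beta^2n\lesssim b^{-4}.$$

*Proof.* Condition on $v$. For a single pattern let $\mathcal G_s=\sigma(\xi\cdot\mathbf 1,\xi\cdot v,\xi_1,\dots,\xi_s)$, and put $\psi_s=\langle\phi\mid\mathcal G_s\rangle-\langle\phi\mid\mathcal G_{s-1}\rangle$. Then
$$Z(\phi)=Z\big(\langle\phi\mid\mathcal G_0\rangle\big)+\sum_{s\le t}Y(\psi_s)+Y\big(\phi-\langle\phi\mid\mathcal G_t\rangle\big).$$

By exchangeability, $\langle\phi\mid\mathcal G_s\rangle$ depends on later decisions only through the cell sizes. We fix these sizes in advance, set $\psi_s=0$ once the decisions are incompatible with them, and take a union bound over the polynomially many choices. The function $\psi_s$ is then determined by $d_1,\dots,d_s$.

The first term is $\lesssim\sqrt n$ by Bernstein's inequality. So is the last: given $\mathcal F_t$ the patterns are independent, and the total variance is at most $Y(\langle|\phi|\mid\mathcal G_t\rangle)\lesssim n$.

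For either fixed value of $d_s$, under (B1), $Y(\psi_s)$ is a sum of bounded independent centred terms. By Lemma 2 its variance is $\lesssim M\langle\psi_s^2\rangle+1$. Thus $Y(\psi_s)\lesssim(M\langle\psi_s^2\rangle+1)^{1/2}$, also given the decision. Since $\sum_s\langle\psi_s^2\rangle\le\langle\phi^2\rangle$, Azuma's inequality yields
$$\sum_{s\le t}\Big(Y(\psi_s)-E[Y(\psi_s)\mid\mathcal F_{s-1},d_s]\Big)\lesssim\sqrt{n+N}\lesssim\sqrt n .$$

It remains to bound the conditional means. Let $\chi_s$ indicate that the pattern is near for $w(s-1)$. By (B3), the decision changes the density of an entry by a factor $1+O(\beta\chi_s)$. Lemma 2 then gives
$$E[Y(\psi_s)\mid\mathcal F_{s-1},d_s]\lesssim\beta\big(M\langle\chi_s|\psi_s|\rangle+1\big).$$

Given $\mathcal G_{s-1}$, let $\zeta(\xi_s)$ be $\mathrm{sign}\,\psi_s$ minus its conditional mean. Then $\langle\chi_s|\psi_s|\rangle=\langle\chi_s\phi\,\zeta(\xi_s)\rangle$. Let $m_s$ count the sites $i\ge s$ in the cell of $s$. By symmetry we may replace $\zeta(\xi_s)$ by its average over $\min(m_s,\lfloor N/8\rfloor)$ of these sites.

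These entries are at most half of a family of Gaussians conditioned on their sum. Their joint density is therefore at most $\sqrt2$ times that of independent unit-variance Gaussians with the same means. Under the latter law $\zeta$ has mean $O(1/N)$. By Hoeffding's inequality the average is $\lesssim m_s^{-1/2}$.

A fresh pattern is near for both $w(s-1)$ and $w$ with probability $\lesssim[N(1+\delta_s)]^{-1/2}$. Therefore
$$\langle\chi_s|\psi_s|\rangle\lesssim\big[N\,m_s(1+\delta_s)\big]^{-1/2}.$$
Finally $\sum_s1/m_s\le8(1+\log N)$. By Cauchy–Schwarz the conditional means sum to $\lesssim\beta(n+N)\lesssim\beta n$. ∎

**The key estimate.** Assume $(\mathrm E_s)$ for $s\le t$. By Lemma 3(a), w.o.p. every $\lceil K\rceil$ consecutive updates up to time $t$ contain a flip. The condition on $\delta_s$ thus holds for $w=w(t)$.

Use the six cells labelled by $(v_i,d_i)$ for $i\le t$ and by $v_i$ for $i>t$. The functions $\phi^\pm(S_t)$ are supported on near patterns, and $\phi^+-\phi^-\lesssim N^{-1/2}$. Lemma 4 gives
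$$\beta Z(\phi^\pm)\lesssim b^{-4},\qquad\beta Z(\phi^+-\phi^-)\lesssim b^{-4}N^{-1/2}.$$
This proves $(\mathrm E_{t+1})$, and so $R_k\ge cK/b$.

**Proof of Theorem 2(i).** Consider the continuation in which every update from time $k+1$ to $2N$ sets the updated weight to the teacher's value. It ends at $v$. Let $w$ be its configuration just before an update of site $j$. Use the cells $(v_i,w_i,\mathbf 1\{i=j\})$, and let $\phi$ be the change of loss on flipping $j$.

The condition on $\delta_s$ holds with $t=k$. Indeed, $w$ agrees with $w(s-1)$ at all sites $i>k$ with $v_i=1$, so $w(s-1)$ is far from $-w$. In the first sweep, $w$ differs from $w(s-1)$ at every site flipped during $[s,k]$. In the second, it differs at all sites $i>k$ with $v_i=-1$.

By Lemma 4, each $\beta\Delta H$ along the continuation is within $o(1)$ of $\beta M\langle\phi\rangle$. By (2), this value favours the teacher by at least $cbR_k\ge cK$. The dynamics therefore follows the continuation w.o.p. ∎

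### B3. Linear potential

Here $\beta\le\varepsilon$. Always $f\lesssim N^{-1/2}$, and $f(g)=-2gV'(\omega,\sigma_0)/\sqrt N$ unless the pattern is near. We shall use this consequence of Lemma 2:
$$\text{if }\phi\lesssim\sqrt N\text{ on near patterns and }\phi\lesssim1\text{ elsewhere, then }Z(\phi)\lesssim\varepsilon M. \tag{B5}$$
Applied to $N\phi^\pm$, it gives $\beta Z(\phi^\pm)\lesssim\varepsilon b$. This is the first half of the key estimate.

**Test functions.** Extend $V'$ periodically from $[-2K,2K]$, and let $B(\omega,\sigma_0)$ be its Fejér mean with frequencies $q\in\frac{\pi}{2K}\mathbb Z$, $|q|\le N$. Since $V'$ is a step function, the sum of the moduli of the Fourier coefficients of $B$ is $\lesssim1$. Also $|B|\le1$, and $B-V'\lesssim N^{-1/2}$ for patterns that are not near. By (B1), at time $t$,
$$\phi^+-\phi^-=-\frac{4uB}{N-t}+N^{-3/2}\phi_{\rm rem},$$
where $\phi_{\rm rem}$ satisfies the hypothesis of (B5). Since $\beta M/N=b$, the second half of $(\mathrm E_{t+1})$ follows from
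$$Z(uB)\lesssim b^{-1/2}MR_t^* . \tag{B6}$$

Consider the test functions
$$\phi=\chi(\sigma_0)\,e^{\mathrm iq\omega}(r/K)^j(u/K)^l,\qquad\deg\phi=j+l+|q|/N,$$
where $\chi$ is the indicator of one label and $q\in\frac{\pi}{2K}\mathbb Z$. Call $\phi$ odd or even according to the parity of $l$. Write $Y_s,Z_s$ for the statistics of $\phi(S_s)$, and set
$$\Xi_t=\max\big\{e^{-\deg\phi}|Z_s(\phi)|:\ s\le t,\ \phi\text{ odd},\ \deg\phi\le K+1\big\}.$$
The next lemma implies (B6).

**Lemma 5.** *W.o.p., if $(\mathrm E_s)$ holds for all $s\le t$, then $\Xi_t\lesssim b^{-1/2}MR_t^*$.*

*Proof. Step 1: the mean of an odd function.* We claim that for odd $\phi$ and $s\le t$,
$$\langle\phi(S_s)\rangle\lesssim bR^*_t. \tag{B7}$$
Condition a fresh pattern on its projections on the orthogonal vectors $(w_i(s))_{i\le s}$ and $(1)_{i>s}$. These determine $\omega$ and $r$. The pair $(\omega(v),u)$ is then Gaussian, and its first component has variance at least $1/2$. Its mean is
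$$\lesssim\frac{|\sum_{i\le s}v_i(1-2d_i)|}{\sqrt{Ns}}+\frac{|\sum_{i>s}v_i|}{N}\lesssim bR_t^*,$$
by Lemma 3(b) and Azuma's inequality. (The first term is absent for $s=0$.) The conditional expectation of $\chi(\sigma_0)(u/K)^l$ vanishes by symmetry when this mean is zero, and it is $K^C$-Lipschitz for means of size at most one. For larger means (B7) is trivial. This proves the claim.

*Step 2: a recursion.* Fix an odd $\phi$ of degree at most $K$. Higher degrees contribute only $O(Me^{-K})$ to $\Xi_t$. Put
$$x=\frac{2qd_s}{\sqrt N},\qquad c_s=e^{-x^2/2},\qquad\lambda_s=\sqrt{1-c_s^2}+\frac1{\sqrt N},\qquad D=\partial_r+v_s\partial_u,\qquad a_s=\frac{N(r+v_su)}{N-s}.$$
With $g=\xi_s$, and functions on the right evaluated at $S_{s-1}$,
$$\phi(S_s)=e^{-\mathrm ixg}\Big(\phi-\frac{g\,D\phi}{\sqrt N}+\frac{g^2D^2\phi}{2N}\Big)+O(K^CN^{-3/2}).$$
In particular $\phi(S_s)-\phi(S_{s-1})\lesssim\lambda_s$.

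By (B1) and (B3), given $(\mathcal F_{s-1},v_s,d_s)$, the density of $g$ with respect to the standard Gaussian is
$$1+\frac{g\,(a_s-2\beta\theta_sB)}{\sqrt N}+O(K^C/N).$$
For the $\lesssim n$ near patterns the error is $O(K^C/\sqrt N)$ instead. For a fresh pattern the formula holds with $\theta_s=0$. The error integrates to zero, so it multiplies only $\phi(S_s)-\phi(S_{s-1})$.

For a standard Gaussian, $Eg\,e^{-\mathrm ixg}=-\mathrm ixc_s$ and $Eg^2e^{-\mathrm ixg}=(1-x^2)c_s=1+O(\lambda_s)$. Integrating, and subtracting the equation for a fresh pattern, gives
$$Z_s(\phi)=c_sZ_{s-1}(\phi)+Z_{s-1}(A_s\phi)+\beta\theta_sY_{s-1}(A_s'\phi)+\mathcal M_s+O(K^CM\lambda_s/N), \tag{B8}$$
where
$$A_s\phi=\frac{\mathrm ixc_s}{\sqrt N}(D\phi-a_s\phi)+\frac1N\Big(\frac12D^2\phi-a_sD\phi\Big),\qquad A_s'\phi=2B\Big(\frac{\mathrm ixc_s}{\sqrt N}\phi+\frac{D\phi}N\Big).$$
The term $\mathcal M_s$ has mean zero given $(\mathcal F_{s-1},v_s,d_s)$. By Hoeffding's inequality, $\mathcal M_s\lesssim\sqrt M\lambda_s$.

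Every operation above that changes the parity in $u$ carries a factor $v_s$. Hence each of $A_s\phi$ and $A_s'\phi$ has the form
$$(\text{combination of odd test functions})+v_s\,(\text{combination of even test functions}).$$
The degrees are at most $\deg\phi+1$. For fixed $\phi$ the coefficients depend only on $(s,d_s)$. Their moduli sum to $\lesssim\lambda_s/\sqrt N$, because $|x|c_s\le\lambda_s$.

*Step 3: summation.* Iterate (B8) up to any time $t'\le t$. The weights are $\pi_s=\prod_{s<s'\le t'}c_{s'}$. The sum $\sum_s(1-c_s^2)\pi_s^2$ telescopes and is at most one. Therefore
$$\sum_s\lambda_s^2\pi_s^2\le4,\qquad\sum_s\lambda_s\pi_s\le2\sqrt k\lesssim\sqrt{N/b}.$$
The weights depend on future decisions only through the total number of flips up to $t'$. As in Lemma 4 we fix this number and take a union bound, so Azuma's inequality applies. The contributions to $Z_{t'}(\phi)$ are as follows.

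- The initial value and the terms $\mathcal M_s$ give $\lesssim\sqrt M$. The remainders give $\lesssim M/\sqrt{bN}$.
- The odd part of $A_s\phi$ gives $\lesssim b^{-1/2}e^{\deg\phi}\,\Xi_t$.
- For the odd part of $A_s'\phi$, write $Y=Z+M\langle\cdot\rangle$ and use (B7). It gives $\lesssim\varepsilon\big(e^{\deg\phi}\,\Xi_t+bMR_t^*\big)$.
- For even test functions, $Z\lesssim\varepsilon M$ by Lemma 2, and $\beta Y\lesssim\varepsilon M$. These terms are multiplied by $v_s$ or $v_s\theta_s$. By Lemma 3(b), their means given $(\mathcal F_{s-1},d_s)$ sum to $\lesssim\varepsilon bMR_t^*$. Their martingale part is $\lesssim\varepsilon M/\sqrt N$.

Since $\alpha\ge b$ and $N^{-1/2}\lesssim R_t^*$, we obtain
$$\Xi_t\le K^Cb^{-1/2}\big(\Xi_t+MR_t^*\big).$$
The prefactor is $o(1)$, and the lemma follows. ∎

Thus $(\mathrm E_t)$ holds for all $t\le k$, and $R_k\ge cK/b$.

**Proof of Theorem 2(ii).** Consider the rest of the first sweep, or any later sweep. Suppose it starts at overlap at least $cK/b$, with $E$ wrong weights. Call an update of site $j$ a *mistake* if it leaves $w_j\ne v_j$. We claim that w.o.p. there are at most $E/b$ mistakes.

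Otherwise, let $U$ be the set of sites of the first $m=\lfloor E/b\rfloor+1$ mistakes. Up to the last of them the overlap is at least $cK/(2b)$. By (2), the fresh-pattern value of each $\Delta H$ favours the teacher by at least $c'\alpha K/b=c'K/\beta$. W.o.p., a mistake therefore requires $\Delta H$ to deviate from this value by at least $c'\alpha K/(2b)$.

The change of loss of a pattern is $-2w_j\xi_jV'/\sqrt N$ plus a term supported on near patterns. By (B5) the latter contributes $\lesssim\varepsilon\alpha$ to the deviation. Hence, for suitable signs,
$$Z(\Phi)\ge\frac{m\alpha}b,\qquad\Phi=\frac1{\sqrt N}\sum_{j\in U}\pm\,\xi_j\,V'\big(\omega(w^{(j)}),\sigma_0\big), \tag{B9}$$
where $w^{(j)}$ is the configuration before the update of $j$.

Given $v$ and the sweep, $\Phi$ is determined by the initial set of wrong weights, by $U$ and by the signs. There are at most $N^E(2N)^m$ choices. Fix one of them. Reveal the sums of $v_i\xi_i$ over the initially right and the initially wrong sites, and then the entries in the order of updating. The factors $V'$ are predictable and bounded by one. The martingale part of $\sqrt N\Phi$ thus has sub-Gaussian norm $O(\sqrt m)$.

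The conditional mean of $\xi_j$ has law $\mathcal N(0,1/N_j)$, where $N_j$ counts the unrevealed sites in the class of $j$. These numbers are distinct within each class. The rest of $\sqrt N\Phi$ therefore has sub-Gaussian norm at most $C\sum_{j\in U}N_j^{-1/2}\le C\sqrt m$.

A union bound over all choices now gives, w.o.p.,
$$Z(\Phi)\lesssim\sqrt{\alpha m(E+m)}\le m\sqrt{\alpha(b+1)}.$$
Since $\alpha\ge b^{11}$, this contradicts (B9) and proves the claim.

After the first sweep at most $k+N/b=o(N)$ weights are wrong. Each later sweep divides their number by at least $b$. After $\lceil\log N\rceil$ sweeps the student equals $v$. ∎
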